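# The Statistical Cost of Fast Perceptron Reranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Joshi (2005) gave two perceptron algorithms for reranking lists of $k$ candidates. One updates after each violated pair, and a faster one adds up the updates of a whole list. We determine the worst-case test error of both, up to logarithmic factors, when they are run to convergence on $m$ lists that are separable with a small margin $\gamma$, and $m$ exceeds an explicit threshold. The result covers every learning margin $\tau$ and every margin function given by differences of rank gains with a constant gap after the best ranks. For the uneven margins $1/j-1/l$, items in the unit ball, $\tau=1$ and $m\ge Ck^2/\gamma^2$, the pairwise algorithm has error $\tilde\Theta(1/(\gamma^2m))$ and the fast algorithm has error $\tilde\Theta(\min\{1,k^4/(\gamma^2m)\})$. Choosing the number of training rounds optimally still leaves a factor of order at least $k^2$. For even margins, $\tau\le1$ and sufficiently small $\gamma$, we also show that the factor $k^2$ in the known update bound is tight for balanced splitting, and that the right factor for a total order is $k$.

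**Keywords:** perceptron, reranking, uneven margins, lower bounds, sample complexity

## 1. Introduction

A reranker receives a *cluster* of $k$ candidates, such as the parses or translations of one sentence, and selects one of them. Shen and Joshi (2005) proposed to train it on all pairs of candidates, with wide margins near the top of the list and narrow ones near the bottom. Their Algorithm 1 makes a perceptron update for each violated pair. Their Algorithm 2 scores a cluster once and applies all of its updates together. In dimension $d$, this lowers the cost per cluster from $O(k^2d)$ to $O(k^2+kd)$.

Their convergence bound for Algorithm 2, proved for even margins, contains an extra factor $k^2$. Yet Algorithm 2 resisted overfitting better in their experiments, so one might suspect that the factor comes from the proof, or that it affects only training time. They also asked for a tight error bound for reranking, and for theoretical guidance on the choice of margin function.

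We answer the worst-case versions of these questions for their two algorithms and a broad family of margin functions. For small $\gamma$ and large enough $m$, the expected test error is $\Phi/(\gamma^2m)$ up to logarithmic factors, where

$$\Phi=\rho\min\{\rho,1/\lambda\},\qquad \rho=1+\frac{a}{\tau+\lambda}.$$

Here $\lambda$ is the smallest value of the margin function. The parameter $a$ is $1$ for Algorithm 1, and is an effective number of pairs for Algorithm 2. In the configuration that gave Shen and Joshi their best parsing result, and at $\tau=1$, the two values of $\Phi$ differ by a factor of order $k^4$.

Section 2 reviews earlier work, and Section 3 explains informally where the fourth power comes from. Section 4 defines the models, Section 5 states the theorems, and Section 6 applies them. The proofs are in the Appendix.

## 2. Previous works

### 2.1. Error bounds for perceptrons and rankers

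The convergence proofs of Shen and Joshi follow Novikoff (1962) and Krauth and Mézard (1987). There are two standard ways to turn such a proof into a bound on test error. One counts updates and applies a leave-one-out or compression argument (Freund & Schapire, 1999; Graepel, Herbrich, & Williamson, 2000). The other uses the final margin. Tewari and Chaudhuri (2015) showed that sup-norm covers give ranking bounds with only logarithmic dependence on the list length, and we use covers in the same way.

Neither route gives the right answer for all $\tau$. We close the gap with a shattering estimate for the convex hull of finitely many vectors. Estimates of this type go back to Carl and Pajor (1988) and Mendelson and Schechtman (2004). We include a proof of the version we need, without claiming it as new.

Chaudhuri and Tewari (2015) analyzed a listwise perceptron whose loss bound grows with the list length, and a second perceptron whose bound does not. Their lower bound is independent of the list length, so it does not separate the two.

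### 2.2. Lower bounds for batch updates

Tyurin (2024) showed that the batch perceptron on $n$ examples can need $\Omega(n)$ iterations at constant margin, because one large update overshoots and is corrected slowly. Our construction starts from the same effect. His result concerns training time, whereas ours concerns test error on independently drawn clusters.

Full-batch methods are known to generalize worse than stochastic gradient descent in stochastic convex optimization (Amir, Koren, & Livni, 2021; Amir, Carmon, Koren, & Livni, 2021; Kale, Sekhari, & Sridharan, 2021). Those constructions design the convex loss. Here the loss is fixed, the data are separable, and each batch is a single training cluster.

We also use the familiar device of giving each example a private coordinate (Freund & Schapire, 1999). Shen and Joshi used it to make their translation data separable. In our construction it lets the algorithm memorize data that are already separable.

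## 3. Ranks, margins and memorization

This section is informal. Take the margins $1/j-1/l$, with $\tau=1$ and constant $\gamma$.

The lower half of a list contains about $k^2$ pairs with margins near $1/k$. If all are violated in the same direction, Algorithm 2 takes a step of length about $k$. Such narrow margins leave room for $k^2$ orthogonal directions in separable data. The weight vector can therefore acquire a component of length $k^2$, although a solution of constant norm exists.

The last pair of a list has margin about $k^{-2}$. Suppose its difference vector has a private coordinate and a shared part of length $k^{-2}$ that opposes the large component. The pair is then wrong by a constant amount. The algorithm repairs it mostly through the private coordinate, and removes only about $k^{-2}$ from the large component. About $k^4$ clusters can be memorized before the shared error disappears.

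The proof must arrange that no other pair causes an update, that this happens in a random sample, and that the remaining error changes the selected item.

## 4. Models and algorithms

### 4.1. Problem definition

A cluster is a list $(\mathbf x_1,\dots,\mathbf x_k)$ of $k\ge2$ vectors in the unit ball, indexed by rank. For a ball of radius $R$, replace $\gamma$ by $\gamma/R$ and $\tau$ by $\tau/R^2$ throughout.

A *model* is a set $T$ of pairs of ranks with margins $g_{jl}>0$. We write $\lambda=\min_T g_{jl}$. A distribution on clusters is *separable with margin* $\gamma$ if some unit vector $\mathbf w^*$ almost surely satisfies

$$\mathbf w^*\cdot(\mathbf x_j-\mathbf x_l)>\gamma g_{jl}\qquad\text{for all }(j,l)\in T.$$

A *gain model* is given by numbers

$$1\ge v_1=\dots=v_r>v_{r+1}\ge\dots\ge v_k\ge0,\qquad v_r-v_{r+1}\ge\tfrac13,$$

with $T=\{(j,l):v_j>v_l\}$ and $g_{jl}=v_j-v_l$. Gains in $\{0,1\}$ give *$r$-splitting*, and its case $r=1$ is *best versus rest*. The gains $v_j=1/j$ give Shen and Joshi's ordinal regression with uneven margins, which we call the *harmonic model*.

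We also treat the *even ordinal model*, in which $T=\{(j,l):j<l\}$, $g\equiv1$ and $r=1$.

The error of a weight vector is the probability that an item outside the best ranks gets the highest score:

$$\operatorname{err}(\mathbf w)=\Pr\Big[\max_{l>r}\mathbf w\cdot\mathbf x_l\ge\max_{j\le r}\mathbf w\cdot\mathbf x_j\Big].$$

Ties count as errors. Our lower bounds use this convention only for the baseline rate $1/(\gamma^2m)$.

### 4.2. The two perceptron algorithms

Fix a learning margin $\tau>0$. A pair $(j,l)\in T$ is *violated* if $\mathbf w\cdot(\mathbf x_j-\mathbf x_l)\le\tau g_{jl}$. Both algorithms start at $\mathbf w=0$ and visit the training clusters in the order drawn. They repeat this *round* until one passes without an update.

- **Algorithm 1** scans the pairs of a cluster lexicographically. Whenever a pair is violated, it adds $g_{jl}(\mathbf x_j-\mathbf x_l)$ to $\mathbf w$.
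- **Algorithm 2** finds the set $S$ of violated pairs of the cluster and adds $\sum_S g_{jl}(\mathbf x_j-\mathbf x_l)$ in one update.

Let $\mathcal E_1(m)$ and $\mathcal E_2(m)$ be the worst-case expected errors of their outputs on $m$ independent clusters. The supremum is over all dimensions and all distributions separable with margin $\gamma$.

### 4.3. Blocks of ranks

In a gain model, a *block* $I$ is an interval of ranks on which the gains are not all equal. Its *width* and *mass* are

$$\mu_I=\max_{j\in I}v_j-\min_{j\in I}v_j,\qquad \kappa_I=\sum_{j<l;\ j,l\in I}\frac{(v_j-v_l)^2}{\mu_I^2}.$$

Put $\kappa=\max_I\kappa_I$, so that $1\le\kappa\le|T|$. For $a\ge1$ define

$$\Phi(a)=\rho\min\{\rho,1/\lambda\},\qquad\rho=1+\frac a{\tau+\lambda}.$$

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

## 5. Theoretical results

### 5.1. Gain models

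**Theorem 1.** *For every gain model, $\tau>0$, $0<\gamma\le1$ and $m\ge1$,*

$$\mathcal E_1(m)\le C\,\frac{\Phi(1)\log^4(2mk)}{\gamma^2m},\qquad \mathcal E_2(m)\le C\,\frac{\Phi(\kappa)\log^4(2mk)}{\gamma^2m}.$$

Our main result is the corresponding lower bound.

**Theorem 2.** *Fix a gain model, $\tau>0$ and $0<\gamma\le c$. Let $L=1+\tau/k$.*

*(a) If $m\ge C/\gamma^2$, then*

$$\mathcal E_1(m)\ge c\min\Big\{1,\frac{\Phi(1)}{\gamma^2m}\Big\}.$$

*(b) If $I$ is a block and $m\ge CL/(\gamma\mu_I)^2$, then*

$$\mathcal E_2(m)\ge c\min\Big\{\frac1L,\frac{\Phi(\kappa_I)}{\gamma^2m}\Big\}.$$

*(c) Suppose $r=1$. Let an oracle choose the best convex combination of the weight vectors held by Algorithm 2 from the end of its first round onward. Then (b) holds for this choice, with $1+\kappa_I/(\tau+1)$ in place of $\Phi(\kappa_I)$.*

For a block of maximum mass and all sufficiently large $m$, the two theorems differ by a factor $O(\log^4(2mk))$.

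### 5.2. Ordinal regression with even margins

In a total order with even margins, distant ranks are automatically well separated. This reduces the factor $k^2$ to $k$.

**Theorem 3.** *Consider the even ordinal model with $\tau>0$ and $0<\gamma\le1$, where $\Phi(k)=1+k/(\tau+1)$.*

*(a) The updates of Algorithm 2 involve at most $(2\tau+8k)/\gamma^2$ violated pairs in total, and $\mathcal E_2(m)\le C\,\Phi(k)\log^4(2mk)/(\gamma^2m)$.*

*(b) If $\gamma\le c/k$ and $m\ge C/\gamma^2$, then $\mathcal E_2(m)\ge c\min\{1,\Phi(k)/(\gamma^2m)\}$.*

The condition on $\gamma$ in (b) is mild, since separability in this model forces $\gamma\le2/(k-1)$.

### 5.3. The number of updates

**Corollary 4.** *Let $\tau\le\lambda$ and $\gamma\le c$, with $\gamma\le c/k$ in the even ordinal model. The worst-case number of updates of Algorithm 1 in any gain model is $\Theta(1/(\lambda\gamma)^2)$. For Algorithm 2 it is*

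- *$\Theta(r(k-r)/\gamma^2)$ for $r$-splitting,*
- *$\Theta(k/\gamma^2)$ in the even ordinal model,*
- *$\Theta(k^6/\gamma^2)$ in the harmonic model.*

Thus neither the factor $\lambda^{-2}$ in Shen and Joshi's Theorem 1 nor the factor $k^2$ in their Theorem 2 can be improved in general.

## 6. Examples and discussion

### 6.1. Uneven margins

In the harmonic model, $\lambda=1/(k(k-1))$. The block $I=\{\lceil k/2\rceil,\dots,k\}$ has width between $1/(3k)$ and $1/k$. Since $g_{jl}\ge(l-j)/k^2$, we get $ck^2\le\kappa_I\le\kappa\le k^2$. Table 1 follows.

*Table 1.* The order of $\Phi$ in the harmonic model.

| Learning margin | Algorithm 1 | Algorithm 2 |
|---|---|---|
| $\tau\le k^{-2}$ | $k^4$ | $k^6$ |
| $k^{-2}\le\tau\le1$ | $\tau^{-2}$ | $k^4/\tau$ |
| $1\le\tau\le k^2$ | $1$ | $k^4/\tau^2$ |
| $\tau\ge k^2$ | $1$ | $1$ |

Take $\tau=1$, $\gamma\le c$ and $k$ large. For every $m$ between $Ck^2/\gamma^2$ and $k^4/\gamma^2$, there is a distribution on which Algorithm 2 fits the training set perfectly and has constant test error. The proof shows more: with constant probability it selects the *worst* of the $k$ candidates.

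The table also gives a remedy. A learning margin of order $k^2$ removes the polynomial loss, and for large $m$ no polynomially smaller choice does.

### 6.2. Splitting and the choice of margin function

For $r$-splitting, $\lambda=1$ and $\kappa=r(k-r)$, so Algorithm 2 has

$$\Phi=1+\frac{r(k-r)}{\tau+1}.$$

At $r=k/2$ and $\tau=k$ this is of order $k$. Applied to Shen and Joshi's bounds, both standard routes of Section 2.1 give $k^2$.

In every gain model the full list is a block of mass at least $(k-1)/9$. Hence $\Phi(\kappa)\ge1+(k-1)/(9(\tau+1))$. Best versus rest attains this order, and it also has $\Phi(1)\le2$. It therefore minimizes $\Phi$ among gain models, up to a constant, for both algorithms and every $\tau$. The advantage of additional pairs seen in experiments must come from something that worst-case margin analysis does not capture.

### 6.3. Limitations

The hard distributions depend on $m$ and have high dimension. Our constants are large, so the results describe growth rates and do not predict errors on a particular corpus. We do not treat reshuffling between rounds, splitting with uneven margins, or the truncated pair sets of Shen and Joshi's translation experiments. We have no matching upper bound for Theorem 2(c) in general.

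## 7. Conclusions

For gain models, small $\gamma$ and sufficiently large samples, one formula gives the worst-case error of both reranking perceptrons up to logarithmic factors. Summing the updates of a cluster causes an overshoot, and narrow margins let many clusters be memorized before it is corrected. In the harmonic model at $\tau=1$, the two effects together cost a factor of order $k^4$. It remains open whether the logarithmic factors in Theorem 1 are needed.

## Appendix

### Proof of Theorem 1 and Theorem 3(a)

The first lemma is Novikoff's argument.

**Lemma 1.** *Suppose $\delta_{jl}\ge g_{jl}$ and $\mathbf w^*\cdot(\mathbf x_j-\mathbf x_l)\ge\gamma\delta_{jl}$ on $T$. Suppose the set $S$ of pairs in each update satisfies*

$$\Big(\sum_Sg_{jl}\Big)^2\le K\sum_Sg_{jl}\delta_{jl}.$$

*Then the updates involve at most $(2\tau+4K)/(\lambda\gamma)^2$ pairs in total. The output has norm at most $W=(2\tau+4K)/\gamma$. It is a nonnegative combination of training differences whose coefficients sum to at most $B=(2\tau+4K)/(\lambda\gamma^2)$.*

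**Proof.** Let $P$ be the sum of $g_{jl}\delta_{jl}$ over all pairs in all updates so far. Then $\mathbf w^*\cdot\mathbf w\ge\gamma P$. An update increases $\|\mathbf w\|^2$ by at most $2\tau\sum_Sg_{jl}^2+4(\sum_Sg_{jl})^2$, so $\|\mathbf w\|^2\le(2\tau+4K)P$. Hence $P\le(2\tau+4K)/\gamma^2$. The claims follow because $\delta_{jl}\ge g_{jl}\ge\lambda$. □

For Algorithm 1, take $\delta=g$ and $K=1$.

In the even ordinal model, take $\delta_{jl}=l-j$. At most $k$ pairs have any given value of $l-j$, so the $i$th smallest value in $S$ is at least $i/k$. Thus $\sum_S(l-j)\ge|S|^2/(2k)$, and $K=2k$ works. This proves the first claim of Theorem 3(a).

For Algorithm 2 in a gain model, take $\delta=g$. Cauchy–Schwarz allows $K=|T|$, and the next lemma gives a second choice.

**Lemma 2.** *In a gain model, every $S\subseteq T$ satisfies $(\sum_Sg_{jl})^2\le4096\,\kappa\log_2k\cdot\sum_Sg_{jl}^2$.*

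**Proof.** We first show that, for any $t>0$, at most $K_0=512\kappa\log_2k$ pairs have $g_{jl}\in[t,2t)$.

Cut the line into half-open cells of length $t/3$. The *size* of a cell is the number of ranks whose gains lie in it. Call two nonempty cells *linked* if their indices differ by $3$, $4$, $5$ or $6$. Every pair to be counted joins linked cells. Put a link in class $i$ if the smaller of its two sizes lies in $[2^i,2^{i+1})$. There are at most $\log_2k$ nonempty classes.

Fix a class, and let $n$ be the total size of the cells it uses. Each cell is in at most eight links, so the class accounts for at most $16\cdot2^in$ pairs.

Let $\Lambda\ge2t/3$ be the gap between the lowest and highest of these cells. The ranks with gains in or between those two cells form a block of width at most $2\Lambda$. Each of the $n$ ranks has a gain at distance at least $\Lambda/2$ from all gains in one of the two extreme cells, and both cells have size at least $2^i$. So at least $2^in/2$ pairs each contribute at least $1/16$ to the mass. Therefore $2^in\le32\kappa$, which proves the count.

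Now separate the pairs with $g_{jl}\ge t$ and group the others dyadically. This gives

$$\sum_Sg_{jl}\le\frac1t\sum_Sg_{jl}^2+2K_0t.$$

Optimizing over $t$ proves the lemma. □

**Lemma 3** (leave-one-out; see Freund & Schapire, 1999). *If either algorithm makes at most $U$ updates on every training set separable with margin $\gamma$, its expected error is at most $U/(m+1)$.*

**Proof.** Run it on $m+1$ independent clusters. Deleting a cluster that never causes an update leaves the output unchanged, and that output is correct on the deleted cluster. So at most $U$ of the $m+1$ leave-one-out predictions are wrong. Each is wrong with probability equal to the expected error. □

Points $\mathbf z_1,\dots,\mathbf z_d$ are *$\varepsilon$-shattered* by a function class if there are levels $t_i$ such that, for every choice of signs $\xi_i$, some function $F$ in the class has $\xi_i(F(\mathbf z_i)-t_i)\ge\varepsilon$ for all $i$.

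**Lemma 4.** *Let $Z$ consist of $n$ vectors of norm at most $2$. Let $\mathcal W(Z)$ be the set of nonnegative combinations of $Z$ with coefficient sum at most $B$ and norm at most $W$, viewed as linear functions. If $\mathcal W(Z)$ $\varepsilon$-shatters $d$ points of $Z$, then*

$$d\le\min\Big\{\frac{4W^2}{\varepsilon^2},\ \frac{21B\sqrt{\ln(n+1)}}{\varepsilon}\Big\}.$$

**Proof.** Let the shattered points be the columns of $X$. For any centered random vector $\xi\in\mathbb R^d$, shattering gives

$$\varepsilon\,\mathbb E\|\xi\|_1\le\mathbb E\sup_{\mathbf w\in\mathcal W(Z)}\mathbf w\cdot X\xi.\tag{1}$$

Independent random signs yield $\varepsilon d\le2W\sqrt d$, which is the first bound.

The trace of $X^\top X$ is at most $4d$, so at least $d/2$ of its eigenvalues are at most $8$. Let $\Pi$ project onto the corresponding eigenvectors, and take $\xi=\Pi\zeta$ with $\zeta$ standard Gaussian. Then

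$$\mathbb E\|\xi\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\operatorname{tr}\Pi\ge d/\sqrt{2\pi}.$$

For each $\mathbf z\in Z$, the variable $\mathbf z\cdot X\xi$ is a centered Gaussian of variance at most $32$. The right side of (1) is therefore at most

$$B\,\mathbb E\max_{\mathbf z\in Z\cup\{0\}}\mathbf z\cdot X\xi\le8B\sqrt{\ln(n+1)}.$$

This gives the second bound. □

We also use a covering theorem of Alon, Ben-David, Cesa-Bianchi and Haussler (1997); see Anthony and Bartlett (1999, Theorem 12.8).

> Consider a class of functions from an $n$-point set to $[-H,H]$, and let $0<\varepsilon\le H$ and $d\ge1$. If no set of more than $d$ points is $(\varepsilon/4)$-shattered, the class has a sup-norm $\varepsilon$-cover of size at most $\exp(Cd\log^2(2nH/\varepsilon))$.

**Completion of the proof.** Let $a=1$, $\kappa$ or $k$, according to the bound being proved. In each case Lemma 1 applies with $K\le Ca\log(2k)$.

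If $\tau\le\lambda$, then $\Phi(a)\ge a/(4\lambda^2)$, and Lemmas 1 and 3 give the result.

Suppose $\tau>\lambda$. Then

$$\frac W\tau\le\frac{C\rho\log(2k)}\gamma,\qquad\frac B\tau\le\frac{C\rho\log(2k)}{\lambda\gamma^2}.$$

We may assume $\Phi(a)/\gamma^2\le m$, since otherwise the claim is trivial. In particular, $\rho/\gamma\le m$.

Draw $m$ training clusters and $m$ test clusters. Let $Z$ be the set of their pair differences, so $|Z|\le mk^2$. Functions in $\mathcal W(Z)$ are bounded by $2W$ on $Z$. By Lemma 4 at scale $\tau/24$ and the covering theorem, $\mathcal W(Z)$ has a $(\tau/6)$-cover $\mathcal N$ on $Z$ with

$$\log|\mathcal N|\le C\,\Phi(a)\log^4(2mk)/\gamma^2.$$

Say that $F\in\mathcal N$ *flags* a cluster if $F(\mathbf x_1-\mathbf x_l)\le\tau/6$ for some $l>r$. The output lies in $\mathcal W(Z)$. On every training cluster it satisfies $\mathbf w\cdot(\mathbf x_1-\mathbf x_l)>\tau/3$ for all $l>r$. Its nearest element of $\mathcal N$ therefore flags no training cluster, and flags every test cluster on which the output errs.

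For each $i$, exchange the $i$th training and test clusters independently with probability $1/2$. This preserves their joint distribution and leaves $Z$ and $\mathcal N$ unchanged. A fixed $F$ flags no training cluster and at least $t$ test clusters with probability at most $2^{-t}$. The expected number of test errors is thus at most

$$\sum_{t\ge1}\min\{1,|\mathcal N|2^{-t}\}\le\log_2|\mathcal N|+2.$$

Dividing by $m$ completes the proof. □

### Proof of Theorem 2

**Step 1: reductions.** Assume $\gamma\le1/615$, and let $D=\lfloor(615\gamma)^{-2}\rfloor$. We construct items of norm at most $205$ that are separable with margin $1/(3\sqrt D)$.

Dividing the items by $205$ and the learning margin by $205^2$ preserves every decision of both algorithms. It gives items in the unit ball with margin $\gamma$. A constant factor in $\tau$ changes the claimed bounds and thresholds only by constant factors, so we write $\tau$ for the learning margin before this rescaling.

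For part (a), take $I=\{r,r+1\}$, which has mass $1$ and width at least $1/3$. In all parts, abbreviate $\kappa_I$ and $\mu_I$ to $\kappa$ and $\mu$.

Choose a rank $p$ with $\nu=v_p-v_{p+1}>0$. For (a) and (b), choose it so that $\nu=\lambda$. For (c), take $p=1$. Set

$$\theta=\tau+\nu,\qquad\sigma=\kappa/\theta,\qquad N=\sigma\min\{\sigma,1/\nu\}.$$

If $\sigma<10^8$, it suffices to prove error $\Omega(D/m)$. Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_D$. Give the cluster $(v_j\mathbf e_i)_{j\le k}$ probability $1/(2m)$ for each $i\ge1$, and give the remaining probability to $i=0$. Each $i\ge1$ is absent from the sample with probability at least $1/2$, and then all its scores remain zero. The expected error is at least $D/(4m)$ in all three parts.

From now on, $\sigma\ge10^8$.

**Step 2: the clusters.** We use $D$ copies of one construction, in mutually orthogonal subspaces. Let $J=\lfloor\mu^{-2}\rfloor$, so that $\mu\le J^{-1/2}\le\sqrt2\mu$. Each copy has orthonormal vectors

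$$\mathbf f,\ \mathbf f',\ \mathbf u,\ \mathbf h_1,\dots,\mathbf h_J,\ \mathbf e_1,\dots,\mathbf e_{16m^2}$$

and three kinds of clusters.

The *starter* cluster is $\mathbf x_j=v_j\mathbf f$. While $\mathbf w\cdot\mathbf f\le\tau$, a visit by Algorithm 2 increases $\mathbf w\cdot\mathbf f$ by $\sum_Tg_{jl}^2\ge k/18$. For Algorithm 1 we have $\tau<10^{-8}$, and its first update gives $\mathbf w\cdot\mathbf f=g_{1,r+1}^2\ge1/9$.

Put $L_0=1+\lfloor18\tau/k\rfloor$, which equals $1$ in part (a). After $L_0$ starter visits from zero, $\mathbf w=F_0\mathbf f$ for a deterministic $F_0$ with $F_0>\tau$ and $F_0\ge1/9$. In particular, $\theta\le10F_0$.

Let $\bar m=m/D$. By the hypothesis on $m$, we may assume $\bar m\ge256L_0J$. Define

$$n_0=\min\Big\{\frac{\bar m}{4L_0},\frac N{10^6}\Big\},\qquad\beta=\min\Big\{1,\frac\sigma{1200n_0}\Big\}.$$

Since $\sigma\le N\le\min\{\sigma^2,\sigma/\nu\}$, these satisfy

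$$n_0\ge64,\qquad\nu\le\beta\le1,\qquad1\le\beta n_0\le\sigma/1200,\qquad\beta\sigma\ge800.\tag{2}$$

Set

$$\mathbf s=\frac{10\theta}{F_0}\mathbf f+\mathbf f',\qquad\mathbf y=\frac1{\sqrt J}\sum_t\mathbf h_t,\qquad\mathbf b=\beta(2\mathbf u-\mathbf y),\qquad\mathbf q=\frac{\mathbf u}{4\beta n_0}.$$

The *bulk* cluster of type $t\le J$ has items $\mathbf x_j=\phi_j\mathbf h_t+\psi_j(\mathbf s+\mathbf y)$, where

$$(\phi_j,\psi_j)=\begin{cases}(1,\ v_j+1)&j<\min I,\\ \big((v_j-v_{\max I})/\mu,\ 0\big)&j\in I,\\ (0,\ v_j-2)&j>\max I.\end{cases}$$

A pair inside $I$ has difference $(g_{jl}/\mu)\mathbf h_t$. Every other pair of $T$ has $\phi_j\ge\phi_l$ and $\psi_j-\psi_l\ge\max\{g_{jl},\phi_j-\phi_l\}$. For those other pairs,

$$\mathbf w\cdot(\mathbf x_j-\mathbf x_l)\ge g_{jl}\big[\mathbf w\cdot(\mathbf s+\mathbf y)+\min\{0,\mathbf w\cdot\mathbf h_t\}\big]\tag{3}$$

whenever the bracket is nonnegative.

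The *trap* cluster with index $i\le16m^2$ has items

$$\mathbf x_j=\begin{cases}(v_j+1)\mathbf s-\mathbf q&j<p,\\ v_{p+1}\mathbf s+\mathbf b&j=p,\\ v_{p+1}\mathbf s-\mathbf e_i&j=p+1,\\ (v_j-1)\mathbf s+\mathbf b-\mathbf e_i&j>p+1.\end{cases}$$

The pair $(p,p+1)$ has difference $\mathbf b+\mathbf e_i$. Every other pair has difference $g_{jl}\mathbf s$ plus the following remainder.

| Pair $(j,l)$ | Remainder |
|---|---|
| $l<p$ or $j>p+1$ | $0$ |
| $j<p,\ l=p$ | $(1+\nu)\mathbf s-\mathbf q-\mathbf b$ |
| $j<p,\ l=p+1$ | $\mathbf s-\mathbf q+\mathbf e_i$ |
| $j<p,\ l>p+1$ | $2\mathbf s-\mathbf q-\mathbf b+\mathbf e_i$ |
| $j=p,\ l>p+1$ | $(1-\nu)\mathbf s+\mathbf e_i$ |
| $j=p+1$ | $\mathbf s-\mathbf b$ |

Hence all these pairs satisfy $\mathbf w\cdot(\mathbf x_j-\mathbf x_l)\ge g_{jl}\,\mathbf w\cdot\mathbf s$, provided that

$$\mathbf w\cdot\mathbf s,\ \mathbf w\cdot\mathbf q,\ \mathbf w\cdot\mathbf e_i\ge0,\qquad\mathbf w\cdot(\mathbf q+\mathbf b)\le\mathbf w\cdot\mathbf s,\qquad\mathbf w\cdot(\mathbf q-\mathbf e_i)\le\mathbf w\cdot\mathbf s.\tag{4}$$

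Since $\|\mathbf s\|\le101$, all items have norm at most $205$. To check separability, take $\mathbf w^\circ=\mathbf f+2\mathbf f'+\mathbf u+\mathbf y$. It satisfies

$$\mathbf w^\circ\cdot\mathbf s\ge2,\quad\mathbf w^\circ\cdot\mathbf h_t\ge\mu,\quad\mathbf w^\circ\cdot\mathbf b=\beta\in[\nu,1],\quad0\le\mathbf w^\circ\cdot\mathbf q\le\tfrac14,\quad\mathbf w^\circ\cdot\mathbf e_i=0.$$

Together with (3) and (4), this gives $\mathbf w^\circ\cdot(\mathbf x_j-\mathbf x_l)\ge g_{jl}$ for every pair of every cluster. The sum of the vectors $\mathbf w^\circ$ over the copies has norm $\sqrt{7D}<3\sqrt D$, as required.

**Step 3: the distribution.** Choose a copy uniformly. Within it, draw

- a bulk cluster of uniform type, with probability $1/(4L_0)$;
- a trap cluster of uniform index, with probability $n_0/\bar m\le1/(4L_0)$;
- the starter cluster otherwise.

Call a copy *good* if its part of the training sample has four properties.

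1. None of its first $L_0$ clusters is a bulk or trap cluster.
2. At least $J/2$ bulk types occur.
3. The number $n$ of trap clusters lies in $[n_0/2,2n_0]$.
4. The trap indices are distinct.

Property 1 fails with probability at most $1/2$. Each bulk type is missing with probability at most $e^{-64}$, so Markov's inequality bounds the failure of property 2 by $1/16$. Chebyshev's inequality bounds the failure of property 3 by $4/n_0\le1/16$. A union bound gives $1/32$ for property 4. Each copy is therefore good with probability at least $1/4$.

The copies do not interact, so we now follow the run inside one good copy.

**Step 4: the run.** We claim that after the first $L_0$ clusters, only two kinds of update occur.

- The first visit to each bulk type $t$ adds $\kappa\mu\,\mathbf h_t$.
- A visit to trap $i$ adds $\nu(\mathbf b+\mathbf e_i)$, exactly when $\mathbf w\cdot(\mathbf b+\mathbf e_i)\le\tau\nu$.

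We argue by induction, assuming that the run has had this form so far. Write

$$\alpha_i=\mathbf w\cdot\mathbf e_i,\qquad M=\sum_i\alpha_i,\qquad A=\max_i\alpha_i,$$

where $i$ ranges over the trap indices in the sample. Let $Y$ be $\kappa\mu/\sqrt J$ times the number of bulk types already updated. Then

$$\mathbf w\cdot\mathbf s=10\theta,\qquad\mathbf w\cdot\mathbf q=\frac M{2n_0}\le A,\qquad\mathbf w\cdot\mathbf y=Y-\beta M,\qquad\mathbf w\cdot\mathbf b=5\beta^2M-\beta Y.\tag{5}$$

We first show that the private coordinates stay balanced:

$$A-\alpha_i\le2\nu\quad\text{for every trap index }i\text{ in the sample}.\tag{6}$$

During the first round, each $\alpha_i$ is $0$ or $\nu$. All bulk updates occur in that round, so $\mathbf w\cdot\mathbf b$ never decreases afterwards. From the second round on, the $\alpha_i$ increase by $\nu$ in cyclic order until some trap $i_0$ is visited without an update. Up to that moment, (6) holds. After it, only traps with $\alpha_i<\alpha_{i_0}$ can be updated. All $\alpha_i$ are multiples of $\nu$, so $A$ no longer increases, and (6) persists.

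Next we show

$$\mathbf w\cdot\mathbf b\le\tau\nu+5\beta^2\nu-\max\{0,A-3\nu\}.\tag{7}$$

This is clear if $M=0$. Otherwise, let $i$ be the trap updated most recently. Just before that update, $\mathbf w\cdot\mathbf b\le\tau\nu-(\alpha_i-\nu)$. The update added $5\beta^2\nu$ to $\mathbf w\cdot\mathbf b$, and any later bulk updates lowered it. By (6), $\alpha_i-\nu\ge\max\{0,A-3\nu\}$, which proves (7).

Using $\nu\le\beta\le1$ and (5), we deduce

$$\mathbf w\cdot\mathbf b\le8\theta-A,\qquad\beta M\le Y/5+\theta.\tag{8}$$

We can now determine which pairs are violated at the current weight vector.

*Starter clusters.* No pair is violated, since $\mathbf w\cdot\mathbf f=F_0>\tau$.

*Trap clusters in the sample.* By (5), (6) and (8), we have $\mathbf w\cdot(\mathbf q+\mathbf b)\le8\theta$ and $\mathbf w\cdot(\mathbf q-\mathbf e_i)\le2\nu$. Thus (4) holds. Since $10\theta>\tau$, only the pair $(p,p+1)$ can be violated.

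*Bulk clusters.* The bracket in (3) is at least $10\theta+Y-2\beta M\ge8\theta>\tau$. So only pairs inside $I$ can be violated. If type $t$ has not been updated, then $\mathbf w\cdot\mathbf h_t=-\beta M/\sqrt J\le0$. All pairs of $T$ inside $I$ are then violated, and their updates sum to $\sum(g_{jl}^2/\mu)\mathbf h_t=\kappa\mu\,\mathbf h_t$. If type $t$ has been updated, then $Y\le\kappa\mu\sqrt J$ and (8) give

$$\mathbf w\cdot\mathbf h_t=\kappa\mu-\frac{\beta M}{\sqrt J}\ge\mu\Big(\frac45\kappa-\sqrt2\,\theta\Big)>\mu\tau,$$

so no pair is violated.

This completes the induction for Algorithm 2. For Algorithm 1, the block $I$ contains a single pair, and the same checks apply after every individual update. The claim therefore holds for both.

**Step 5: the test error.** The algorithm terminates by Lemma 1. At termination, $\mathbf w\cdot\mathbf b+\alpha_i>0$ for every trap in the sample. Averaging over these traps gives $(5\beta^2+1/n)M>\beta Y$.

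Property 2 gives $Y\ge\kappa\mu\sqrt J/2\ge\sigma\theta/3$. By property 3 and (2),

$$\mathbf w\cdot\mathbf q=\frac M{2n_0}>\frac{\beta\sigma\theta/3}{10\beta^2n_0+4}\ge\frac{\beta\sigma\theta/3}{\beta\sigma/120+\beta\sigma/200}=25\theta.$$

Hence $A>25\theta$ by (5), and $\mathbf w\cdot\mathbf b<0$ by (8).

Consider a trap cluster whose index is absent from the sample, so that $\mathbf w\cdot\mathbf e_i=0$. Its scores are as follows.

- Item $p+1$ has score $10\theta v_{p+1}\ge0$.
- Item $p$ has a strictly smaller score, because $\mathbf w\cdot\mathbf b<0$.
- Each item $j<p$ has score less than $20\theta-25\theta<0$.
- Each item $j>p+1$ has score at most $\mathbf w\cdot\mathbf b<0$.

So item $p+1$ is the unique winner, and $p+1>r$. In the harmonic model with $\nu=\lambda$, it is item $k$.

At least $15/16$ of the indices are absent from the sample. Summing over the copies, the expected error is at least

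$$\frac14\cdot\frac{15}{16}\cdot\frac{n_0}{\bar m}\ge\frac15\min\Big\{\frac1{4L_0},\frac{ND}{10^6m}\Big\}.\tag{9}$$

When $\nu=\lambda$, we have $N\ge\Phi(\kappa)/4$. This proves (a) and (b).

For (c), recall that $\mathbf w\cdot\mathbf b$ does not decrease after the first round. It is negative at termination, so it is negative throughout that period. An unseen trap has $\mathbf w\cdot(\mathbf x_1-\mathbf x_2)=\mathbf w\cdot\mathbf b<0$ for all these weight vectors, and hence for all their convex combinations. So (9) applies to the oracle's choice. Finally, $N\ge\sigma\ge\frac12\big(1+\kappa/(\tau+1)\big)$. □

### Proof of Theorem 3(b)

We repeat the preceding proof with

$$\nu=\mu=J=L_0=1,\qquad\kappa=\lfloor k/2\rfloor,\qquad\theta=\tau+1,\qquad\sigma=\kappa/\theta.$$

The hypothesis on $\gamma$ lets us assume $D\ge k^2$.

Suppose first that $\sigma\ge10^8$. Then $N=\sigma$, $\beta=1$ and $\mathbf y=\mathbf h_1$. All copies now share a single vector $\mathbf f$, and the clusters are as follows.

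- *Starter:* $\mathbf x_j=-j\mathbf f/k$.
- *Bulk:* $\mathbf x_j=\mathbf 1[j\text{ odd}]\,\mathbf y-16\lceil j/2\rceil\mathbf f/k$.
- *Trap $i$:* $\mathbf x_1=\mathbf b+\mathbf e_i$, $\mathbf x_2=0$, and $\mathbf x_j=-16j\mathbf f/k$ for $j\ge3$.

The vector $k\mathbf f+\sum_{\text{copies}}(\mathbf u+\mathbf y)$ separates every pair by at least $1$. Its squared norm is $k^2+2D\le3D$, so the margin condition holds.

Replace property 1 by the requirement that the first cluster of the whole sample is a starter. This also fails with probability at most $1/2$. That cluster sets $\mathbf w=\frac{k^2-1}6\mathbf f$. Then $\mathbf w\cdot\mathbf f/k\ge k/8>\tau$, so no starter pair is violated while $\mathbf w\cdot\mathbf f$ keeps this value.

Call the $\kappa$ bulk pairs $(2j-1,2j)$ and the trap pair $(1,2)$ *active*. Their differences are $\mathbf y$ and $\mathbf b+\mathbf e_i$, so they produce exactly the updates of Step 4. As long as only active pairs have been violated, $\mathbf w\cdot\mathbf f$ is unchanged, and (6), (7), (8) and the last three relations in (5) hold in a good copy. The inequality $\beta M\le Y/5+\theta$ holds in *every* copy, since its derivation needs only $\alpha_i-\nu\ge0$ for the trap updated most recently. Hence $|\mathbf w\cdot\mathbf y|\le\kappa$ and $\mathbf w\cdot(\mathbf b+\mathbf e_i)\ge-\kappa$ in every copy.

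The difference of any other bulk or trap pair is a multiple of $\mathbf f$ with coefficient at least $16/k$, plus one of $0$, $\pm\mathbf y$ and $\mathbf b+\mathbf e_i$. Its score is at least $2k-\kappa>\tau$. By induction, only active pairs are violated after the first cluster, and the copies do not interact.

Step 5 now gives $\mathbf w\cdot\mathbf b<0$ at termination in each good copy. Every unseen trap of that copy ranks item 2 above item 1, and (9) proves the claim.

If $\sigma<10^8$, use $D$ trap clusters with $\mathbf b$ omitted, each with probability $1/(2m)$, and use the starter otherwise. The vector $k\mathbf f+\sum_{i\le D}\mathbf e_i$ gives the required margin. In an unseen trap, items 1 and 2 tie. The expected error is therefore at least $D/(4m)$, which suffices because $\Phi(k)=O(1)$. □

### Proof of Corollary 4

The upper bounds follow from Lemma 1, with $K=1$, $K=|T|$ or $K=2k$ as appropriate.

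For the lower bounds, Lemma 3 shows that the worst-case number of updates is at least $(m+1)\mathcal E_1(m)$ for Algorithm 1 and $(m+1)\mathcal E_2(m)$ for Algorithm 2. Take $m$ large in Theorems 2 and 3, and use $\Phi(a)\ge a/(4\lambda^2)$ for $\tau\le\lambda$. The values of $\kappa$ and $\lambda$ from Section 6 give the stated orders. □

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., & Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM, 44*, 615–631.

Amir, I., Carmon, Y., Koren, T., & Livni, R. (2021). Never go full batch (in stochastic convex optimization). arXiv:2107.00469.

Amir, I., Koren, T., & Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). In *Conference on Learning Theory*.

Anthony, M., & Bartlett, P. L. (1999). *Neural network learning: Theoretical foundations*. Cambridge University Press.

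Carl, B., & Pajor, A. (1988). Gelfand numbers of operators with values in a Hilbert space. *Inventiones Mathematicae, 94*, 479–504.

Chaudhuri, S., & Tewari, A. (2015). Perceptron-like algorithms for online learning to rank. arXiv:1508.00842.

Freund, Y., & Schapire, R. E. (1999). Large margin classification using the perceptron algorithm. *Machine Learning, 37*, 277–296.

Graepel, T., Herbrich, R., & Williamson, R. C. (2000). From margin to sparsity. In *Advances in Neural Information Processing Systems 13* (pp. 210–216).

Kale, S., Sekhari, A., & Sridharan, K. (2021). SGD: The role of implicit regularization, batch-size and multiple-epochs. arXiv:2107.05074.

Krauth, W., & Mézard, M. (1987). Learning algorithms with optimal stability in neural networks. *Journal of Physics A, 20*, L745–L752.

Mendelson, S., & Schechtman, G. (2004). The shattering dimension of sets of linear functionals. *Annals of Probability, 32*, 1746–1770.

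Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata, 12*, 615–622.

Shen, L., & Joshi, A. K. (2005). Ranking and reranking with perceptron. *Machine Learning, 60*, 73–96.

Tewari, A., & Chaudhuri, S. (2015). Generalization error bounds for learning to rank: Does the length of document lists matter? In *International Conference on Machine Learning*. arXiv:1603.01860.

Tyurin, A. (2024). From logistic regression to the perceptron algorithm: Exploring gradient descent with large step sizes. arXiv:2412.08424.
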